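# MULTISECTION BY COUNTING PIECES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider parallel bisection for a uniformly distributed root, using only the signs of function values. The reward is $L^{-r}$, where $L$ is the length of the search interval at an independent exponential deadline and $0<r\le 1$. Pallone, Frazier, and Henderson (2014) used dynamic programming to identify optimal policies in three settings. These are equal spacing for constant evaluation times, golden section for two cores with iid exponential times and $r=1$, and stacking at the midpoint for iid exponential times when duplicate queries can be cancelled. We derive all three results from a one-line identity and Jensen's inequality. The original proof of the stacking result assumed a conjecture, and ours is unconditional.

## 1 INTRODUCTION

Bisection locates the root of a function by evaluating it at one point at a time. With several cores one can evaluate it at several points at once, and must decide where to put them. When evaluations finish at different times, this decision appears to require planning ahead, because an unfinished query stays in place while the interval shrinks around it.

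Pallone, Frazier, and Henderson (2014), henceforth PFH, call this the multisection problem. They take the root to be uniformly distributed and maximize the expectation of $L^{-r}$, where $L$ is the final interval length and $r\in(0,1]$. For constant evaluation times they show that equal spacing is optimal. Their two main findings concern iid exponential times. With two cores and $r=1$, a policy that uses the golden section points of Kiefer (1953) is optimal. If all cores working on a point are released when one of them finishes, then stacking every core at the midpoint is optimal for all $r\in(0,1]$.

Their proofs, the only ones we know, rest on a Bellman equation. They obtain it from the theory in Hernández-Lerma and Lasserre (1996), using a continuity property whose verification they omit. They then prove a scaling law by value iteration and analyze the resulting recursions. The continuity property fails under stacking, so there the Bellman equation is assumed as a conjecture.

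We prove all three theorems without a Bellman equation, value iteration, or a scaling law. When the interval is cut, each piece contains the root with probability proportional to its length. A cut therefore multiplies the expected *reciprocal* length by the number of pieces, wherever the cut falls. With Jensen's inequality this bounds the reward of every policy, and each of the three policies attains the bound.

The ingredients have precedents. The policies and their values are due to PFH, and the cancellation we use appears inside their recursion as the identity $\beta(X)=2$ for $r=1$. For partitions of a finite set it is Proposition III.1 of Bunte and Lapidoth (2014), who combine it with Hölder's inequality to bound moments of block sizes. Jedynak, Frazier, and Sznitman (2012) show that optimizing one step at a time is optimal for noisy search under entropy loss. Frazier, Henderson, and Waeber (2019) build a supermartingale from a reciprocal probability mass to analyze probabilistic bisection. Bouthat, Luneau, and Petitclerc (2026) compute the expected interval length under iid random cuts as a product of one-step factors. Our contribution is to observe that applying the cancellation directly to the interval length replaces the whole dynamic program.

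Section 2 specifies the model and Section 3 proves the bound. Sections 4 and 5 apply it to deterministic and exponential processing times. Theorems 3, 4 and 5 carry the same numbers as their counterparts in PFH.

## 2 PROBLEM SPECIFICATION

We use the model of PFH. The root $X^*$ is uniform on $(0,1)$, and a completed query at $x$ reveals on which side of $x$ it lies. There are $n$ cores, and processing times are independent of $X^*$.

Decisions are made at time $\sigma(0)=0$ and at the successive times $\sigma(1)<\sigma(2)<\cdots$ at which queries complete. The state $S_j$ at epoch $j$ consists of the smallest interval $[A_j,B_j]$ known to contain the root, together with the queries still running. We write $L_j=B_j-A_j$. Initially the interval is $[0,1]$ and all cores are idle.

A policy $\pi$ maps each state to an assignment of all idle cores to points of the current interval. It cannot move running queries. The result is an allocation
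$$A_j\le X_j^{(1)}\le\cdots\le X_j^{(n)}\le B_j.$$
Let $Q_{j+1}\subseteq\{1,\dots,n\}$ index the queries that complete next. These queries cut $[A_j,B_j]$ into subintervals, and we call those of positive length *pieces*. The piece containing $X^*$ becomes $[A_{j+1},B_{j+1}]$, and queries outside it are cancelled. We ignore the null event that a query equals $X^*$.

The deadline $T$ is exponential with rate $\alpha>0$ and independent of everything else. Let $\tau=\max\{j:\sigma(j)\le T\}$. For a fixed $r\in(0,1]$, the value of $\pi$ is
$$V^\pi=\mathbb E^\pi\left[L_\tau^{-r}\right].$$
A policy is *optimal* if it attains $\sup_\pi V^\pi$, which may be infinite.

Each of the two timing models below has a maximum number of pieces $k$ and a discount factor $\gamma=\mathbb E[e^{-\alpha\sigma(1)}]$.

### 2.1 Deterministic Processing Times

Every query takes time $C>0$. Then $\sigma(j)=jC$ and all $n$ queries complete together, so
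$$k=n+1,\qquad \gamma=e^{-\alpha C}.$$

### 2.2 Exponential Processing Times

Processing times are iid exponential with rate $\lambda>0$. At each epoch, given $X^*$ and the past, the $n$ residual times are again iid exponential. Their minimum is exponential with rate $n\lambda$, and is attained at a single, uniformly distributed index that is independent of the minimum. Hence the gaps $\sigma(j+1)-\sigma(j)$ are iid, and $X^*$, the sequence $(Q_j)$ and the sequence $(\sigma(j))$ are mutually independent. One query completes at a time, so
$$k=2,\qquad \gamma=\frac{n\lambda}{\alpha+n\lambda}.$$

PFH consider two rules for coincident queries. Suppose that query $i$ completes. Under the *no-stacking rule*, the cores running queries $1,\dots,i$ are released if the root is to its right, and those running queries $i,\dots,n$ are released otherwise. A duplicate of query $i$ may thus be left running at an endpoint. Under the *stacking rule*, all such duplicates are released as well.

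## 3 A BOUND ON THE VALUE OF EVERY POLICY

### 3.1 Two Consequences of the Model

Fix a policy. The state $S_j$ takes finitely many values and is determined by $X^*$ and $Q_1,\dots,Q_j$. The index $\tau$ is determined by $T$ and the epoch times, so it is independent of the states. Since $\mathbb P(\tau\ge j)=\mathbb E[e^{-\alpha\sigma(j)}]=\gamma^j$,
$$V^\pi=(1-\gamma)\sum_{j=0}^\infty\gamma^j\,\mathbb E^\pi\left[L_j^{-r}\right].\tag{1}$$

Let $H_j=(S_0,\dots,S_j,Q_1,\dots,Q_{j+1})$. This history determines the pieces of $[A_j,B_j]$. For fixed $Q_1,\dots,Q_{j+1}$, which are independent of $X^*$, the roots that produce $H_j$ are exactly those in $(A_j,B_j)$. Given $H_j$, the root is therefore uniform on this interval, and
$$\text{a piece of length $\ell$ contains the root with probability }\ell/L_j.\tag{2}$$

### 3.2 Counting Pieces

**Theorem 1** In either timing model, and under either rule for coincident queries, every policy $\pi$ satisfies $\mathbb E^\pi[L_j^{-r}]\le k^{jr}$ for all $j\ge0$ and $r\in(0,1]$. Consequently,
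$$V^\pi\le(1-\gamma)\sum_{j=0}^\infty(\gamma k^r)^j.\tag{3}$$
Equality holds in these bounds, and so $\pi$ is optimal, in each of the following cases.

1. **Equal Cuts:** At every epoch there are $k$ pieces of equal length.
2. **Full Cuts:** $r=1$, and at every epoch there are $k$ pieces.

*Proof.* Let $\ell_1,\dots,\ell_{N_j}$ be the lengths of the pieces of $[A_j,B_j]$. By (2),
$$\mathbb E^\pi\left[\frac1{L_{j+1}}\,\middle|\,H_j\right]=\sum_{i=1}^{N_j}\frac{\ell_i}{L_j}\cdot\frac1{\ell_i}=\frac{N_j}{L_j}\le\frac{k}{L_j}.\tag{4}$$
Since $L_0=1$, induction gives $\mathbb E^\pi[1/L_j]\le k^j$. By Jensen's inequality for the concave function $x\mapsto x^r$,
$$\mathbb E^\pi\left[L_j^{-r}\right]\le\left(\mathbb E^\pi[1/L_j]\right)^r\le k^{jr},\tag{5}$$
and (1) gives (3). With equal cuts $L_j=k^{-j}$, so equality holds. With full cuts $N_j=k$ and $r=1$, so (4) and (5) are equalities. □

The right side of (3) equals $(1-\gamma)/(1-\gamma k^r)$ when $\gamma k^r<1$, and is infinite otherwise. In the finite case the two conditions are also necessary, although the optimality proofs do not use this.

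**Corollary 2** Suppose that $\gamma k^r<1$ and that $\pi$ attains equality in (3). Then, with probability one, $\pi$ makes equal cuts if $r<1$ and full cuts if $r=1$.

*Proof.* The series is finite, so equality holds in (5) for every $j$. If $r=1$, then (4) gives $\mathbb E^\pi[(k-N_j)/L_j]=0$, so $N_j=k$. If $r<1$, strict concavity forces $L_j$ to be constant, and hence equal to $k^{-j}$. Every piece is selected with positive probability, so every piece has length $L_j/k$. □

The proof of Theorem 1 applies from any other starting state, with the bounds multiplied by $L_0^{-r}$. The policies below are therefore also optimal from every state that they visit.

## 4 AN OPTIMAL POLICY FOR DETERMINISTIC PROCESSING TIMES

**Theorem 3** Suppose that processing times are deterministic and equal. For every $n$ and every $r\in(0,1]$, the policy
$$X_j^{(i)}=A_j+\frac{i}{n+1}L_j,\qquad i=1,\dots,n,$$
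is optimal.

*Proof.* All cores are idle at every epoch, so this allocation is always available. It makes $k=n+1$ equal pieces, and Theorem 1 applies. □

When $r<1$ and the optimal value is finite, Corollary 2 shows that equal spacing is the only optimal allocation.

## 5 OPTIMAL POLICIES FOR IID EXPONENTIAL PROCESSING TIMES

### 5.1 Golden Section

Let $b=(\sqrt5-1)/2$ and $a=1-b=b^2$. For $n=2$, the Golden Section policy keeps its queries at $A_j+aL_j$ and $A_j+bL_j$.

As PFH observe, this never requires moving a running query. Rescale the current interval to $[0,1]$. A query survives only if it is $b$ and the new interval is $[a,1]$, or if it is $a$ and the new interval is $[0,b]$. Its relative position in the new interval is then
$$\frac{b-a}{1-a}=a\qquad\text{or}\qquad\frac ab=b,$$
respectively. The idle core takes the other position.

**Theorem 4** Suppose that processing times are iid exponential and $r=1$. For every $n$, and under either rule for coincident queries, any policy whose queries always lie in the interior of the current interval is optimal. In particular, Golden Section is optimal for $n=2$.

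*Proof.* An interior query makes $k=2$ pieces, so the cuts are full and Theorem 1 applies. Golden Section qualifies because $0<a<b<1$. □

The golden ratio thus plays no part in optimality at $r=1$. For any number of cores, it suffices to place idle cores at distinct, unoccupied interior points, since the surviving queries are then interior to the next interval. We do not address the optimality of Golden Section for $r<1$, for which PFH report only numerical evidence.

### 5.2 Stacking

**Theorem 5** Suppose that processing times are iid exponential and that the stacking rule is used. For every $n$, every $r\in(0,1]$ and all $\alpha,\lambda>0$, the policy that assigns all cores to the midpoint $(A_j+B_j)/2$ is optimal. Its value is $(1-\gamma)/(1-2^r\gamma)$ if $\gamma<2^{-r}$, and is infinite otherwise.

*Proof.* The first completion releases every core, so this allocation is available at every epoch. It makes $k=2$ equal pieces, and Theorem 1 gives both optimality and the value. □

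## REFERENCES

Bouthat, L., P.-A. Luneau, and P. Petitclerc. 2026. "Convergence analysis of the random bisection method". arXiv:2603.20483.

Bunte, C., and A. Lapidoth. 2014. "Encoding tasks and Rényi entropy". *IEEE Transactions on Information Theory* 60 (9): 5065–5076.

Frazier, P. I., S. G. Henderson, and R. Waeber. 2019. "Probabilistic bisection converges almost as quickly as stochastic approximation". *Mathematics of Operations Research* 44 (2): 651–667.

Hernández-Lerma, O., and J. B. Lasserre. 1996. *Discrete-Time Markov Control Processes*. Springer.

Jedynak, B., P. I. Frazier, and R. Sznitman. 2012. "Twenty questions with noise: Bayes optimal policies for entropy loss". *Journal of Applied Probability* 49 (1): 114–136.

Kiefer, J. 1953. "Sequential minimax search for a maximum". *Proceedings of the American Mathematical Society* 4 (3): 502–506.

Pallone, S., P. I. Frazier, and S. G. Henderson. 2014. "Multisection: Parallelized bisection". In *Proceedings of the 2014 Winter Simulation Conference*, edited by A. Tolk, S. Y. Diallo, I. O. Ryzhov, L. Yilmaz, S. Buckley, and J. A. Miller. IEEE.
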